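# Step sizes of optimal worst-case order for multi-stage Halpern iterations with strict pseudo-contractions in $q$-uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive mapping and $S$ a $k$-strict pseudo-contraction with a common fixed point, both acting on a closed convex nonexpansive retract of a $q$-uniformly smooth Banach space. Jeong's algorithm for the associated system of variational inequalities is known to converge for steps of order $k^{1/(q-1)}$. We replace each forward step by $m$ extragradient stages and prove strong convergence, without uniform convexity, for steps of order $k^{1/\max\{m,\,mq-1\}}$. Here $k\to0$, while the smoothness constant and the Lipschitz constant of $I-S$ stay fixed. The case $m=1$ is Jeong's own algorithm. Over the class of $q$-uniformly smooth spaces, no memoryless rule with fixed coefficients and $m$ evaluations of $S$ has a better exponent, if it is to converge for all admissible weights. Under further conditions on the space and the parameters, we also treat Lipschitz pseudo-contractions that are not strict.

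*2020 Mathematics Subject Classification:* 47H09, 47J25, 47J20, 46B20.

*Key words and phrases:* strong convergence, strict pseudo-contraction, $q$-uniformly smooth Banach space, extragradient method, step size.

## 1. Introduction

Let $E$ be a real Banach space, $C\subset E$ a nonempty closed convex set and $1<q\le2$. The space is *$q$-uniformly smooth* if its modulus of smoothness is at most a constant times $t^q$. Each $x\in E$ then has a unique $jx\in E^*$ with $\langle x,jx\rangle=\|x\|^q$ and $\|jx\|=\|x\|^{q-1}$. We write $c_q$ for the smoothness constant of Lemma 2.1, and $Fix(T)$ for the fixed point set of $T$.

For $S:C\to C$ we always put $A=I-S$. We consider the conditions
$$\langle Ax-Ay,j(x-y)\rangle\ge k\|Ax-Ay\|^q,\tag{1.1}$$
$$\|Ax-Ay\|\le L\|x-y\|\tag{1.2}$$
for all $x,y\in C$, where $k\ge0$ and $L>0$. For $k=0$, (1.1) defines the *pseudo-contractions*. For $k>0$ it defines the *$k$-strict pseudo-contractions*, which go back to Browder and Petryshyn [1]. In the strict case (1.2) holds with $L=k^{-1/(q-1)}$, but the true Lipschitz constant may be much smaller.

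Strongly convergent methods for these mappings are usually built on Halpern's iteration [9]. Suzuki [15] showed that Halpern's two conditions on the anchor weights suffice for averaged nonexpansive mappings. Zhou [18] and Chai and Song [5] treated strict pseudo-contractions for $q=2$, and Zhang and Su [17] treated general $q$. Jeong [10] considered the system
$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,j(x-x^*)\rangle\ge0,&x\in C,\\ \langle\mu Ax^*+y^*-x^*,j(x-y^*)\rangle\ge0,&x\in C,\end{cases}\tag{1.3}$$
together with a nonexpansive $T:C\to C$. Given a sunny nonexpansive retraction $Q_C:E\to C$, his iteration is
$$x_1=u\in C,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n[\delta Tx_n+(1-\delta)Dx_n],\tag{1.4}$$
where $D=Q_C(I-\lambda A)Q_C(I-\mu A)$ and $0<\delta<1$. The weights lie in $[0,1]$ and satisfy

- (H1) $\alpha_n+\beta_n+\gamma_n=1$;
- (H2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
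- (H3) $0<\liminf\beta_n\le\limsup\beta_n<1$.

He proved strong convergence when $E$ is also uniformly convex, the sets $Fix(S)$ and $Fix(T)\cap Fix(D)$ are nonempty, and
$$0<\lambda,\mu<\min\{1,\Lambda_0\},\qquad\Lambda_0=(qk/c_q)^{1/(q-1)}.$$
Bounds of this form are standard for constant steps; see [7] for a recent account in the case of $p$-norms.

Larger steps are known in two other settings. In Hilbert spaces, Korpelevich's extragradient method [11] allows every step below $1/L$. For general norms on $\mathbb R^n$ and continuously differentiable, *strongly* accretive operators with modulus $k$ and $L=1$, Bullo, Cisneros-Velarde, Davydov and Jafarpour [4, Theorems 8 and 11] state step bounds of order $k$ for the forward method and $k^{1/2}$ for the extragradient method. Under (1.1) alone, the decrease in one step is only of order $\|Ax\|^q$. This cannot absorb an error of order $\|Ax\|$, so a different estimate is needed.

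In this paper we show that, for fixed $L$ and $c_q$, the correct worst-case order of the step with $m$ evaluations of $S$ is $k^{1/r}$, where
$$r=\max\{m,\ mq-1\}.$$

Theorem 3.1 gives convergence for steps of this order and contains Jeong's theorem. For his unchanged algorithm it raises the order from $k^{1/(q-1)}$ to $k$, a gain whenever $q<2$. With the same two evaluations of $S$, arranged differently, it gives $k^{1/2}$ for $q\le3/2$ and $k^{1/(2q-1)}$ for $q\ge3/2$. In particular, $k$ becomes $k^{1/3}$ in $2$-uniformly smooth spaces.

Theorem 3.2 shows that, for every $q$ and $m$, no explicit $m$-stage rule with fixed coefficients has a better exponent. It concerns the whole class of spaces and all admissible weights. It makes no claim about an individual space, or about adaptive methods or methods with memory.

## 2. Preliminaries

We first recall three known results.

**Lemma 2.1** ([16]). *If $E$ is $q$-uniformly smooth, there is $c_q>0$ such that*
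$$\|x\|^q+q\langle y,jx\rangle\le\|x+y\|^q\le\|x\|^q+q\langle y,jx\rangle+c_q\|y\|^q\qquad(x,y\in E).\tag{2.1}$$
*Conversely, (2.1) implies $q$-uniform smoothness.*

By (2.1),
$$q\langle h,jy\rangle\le\|y+h\|^q-\|y\|^q\le q\langle h,jx\rangle+c_q\|y-x+h\|^q.$$
Taking $\|h\|=\|x-y\|$ and using $2^q\le2q$, we obtain
$$\|jx-jy\|\le2c_q\|x-y\|^{q-1}.\tag{2.2}$$

A retraction $Q$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ whenever $t\ge0$ and the argument lies in its domain.

**Lemma 2.2** ([13]). *Let $E$ be uniformly smooth, let $W:C\to C$ be nonexpansive with a fixed point, and let $u\in C$. As $t\downarrow0$, the solution of $z_t=tu+(1-t)Wz_t$ converges strongly to $Qu$, where $Q$ is the unique sunny nonexpansive retraction of $C$ onto $Fix(W)$.*

**Lemma 2.3** ([8]). *Let $T$ be a nonexpansive self-mapping of a convex set of diameter $d<\infty$ in a normed space. If $v_i=(1-t_i)v_{i-1}+t_iTv_{i-1}$ with $t_i\in(0,1)$, then*
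$$\|v_N-Tv_N\|\le d\Big(\pi\sum_{i=1}^Nt_i(1-t_i)\Big)^{-1/2}.$$

We shall also use the following elementary fact. If (H2) holds and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\varepsilon$ for large $n$, then $\limsup s_n\le\varepsilon$.

In Lemmas 2.4–2.6, $E$ is $q$-uniformly smooth and $S:C\to C$ satisfies (1.1) and (1.2) with $k\ge0$. If $0<\mu L<1$ and $x\in C$, then $y\mapsto(x+\mu Sy)/(1+\mu)$ is a contraction of $C$. Its fixed point $R_\mu x$ solves $y+\mu Ay=x$. By (2.1),
$$\|R_\mu x-R_\mu x'\|^q+q\mu k\|AR_\mu x-AR_\mu x'\|^q\le\|x-x'\|^q.\tag{2.3}$$
Moreover, $\|x-R_\mu x\|\le\mu\|Ax\|/(1-\mu L)$ and $Fix(R_\mu)=Fix(S)$.

**Lemma 2.4.** *Let $T:C\to C$ be nonexpansive and $F=Fix(T)\cap Fix(S)\neq\emptyset$. Suppose that $k>0$ or that $E$ is strictly convex. Then there is a unique sunny nonexpansive retraction $Q_F:C\to F$. If $u\in C$, $\bar x=Q_Fu$, $\varepsilon>0$ and $C_0\subset C$ is bounded, there is $M$ such that*
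$$\langle u-\bar x,j(v-\bar x)\rangle\le\varepsilon+M(\|v-Tv\|+\|Av\|)\qquad(v\in C_0).$$

*Proof.* Put $R=R_{1/(2L)}$ and $W=(T+R)/2$. If $Wx=x$ and $p\in F$, then $\|Tx-p\|=\|Rx-p\|=\|x-p\|$. When $k>0$, (2.3) gives $ARx=0$, so $Rx=x=Tx$. Strict convexity gives the same conclusion, as in [2]. Thus $Fix(W)=F$, and Lemma 2.2 applies.

Pairing $z_t-v=t(u-v)+(1-t)(Wz_t-v)$ with $j(z_t-v)$ gives
$$\langle u-z_t,j(v-z_t)\rangle\le t^{-1}\|v-Wv\|\,\|v-z_t\|^{q-1}.$$
By (2.2), for a fixed small $t$ the left side is within $\varepsilon$ of $\langle u-\bar x,j(v-\bar x)\rangle$ for all $v\in C_0$. Finally, $2\|v-Wv\|\le\|v-Tv\|+\|Av\|/L$. ∎

The next lemma is the key to the exponent $m$. Although $j$ is only Hölder continuous, it satisfies a one-sided Lipschitz estimate when tested against an increment of $A$. The passage from $A$ to averages of its derivatives is a familiar device; compare [4, Theorem 7].

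**Lemma 2.5.** *Let $x,y\in C$, $w=x-y$ and $b=Ax-Ay$. If $e\in\operatorname{span}(C-C)$ and $L\|e\|\le\|b\|$, then*
$$\langle b,j(w+e)\rangle\ge k\|b\|^q-4c_qL^{2-q}\|e\|\,\|b\|^{q-1}.$$

*Proof.* We may assume $e\ne0$. Choose a polytope $\Pi\subset C$ containing $x$ and $y$ such that $V=\operatorname{span}(\Pi-\Pi)$ contains $e$. For $h\in V$, the set
$$\Gamma(h)=\{g\in E:\ \|g\|\le L\|h\|,\ \langle g,jh\rangle\ge k\|g\|^q\}$$
is closed and convex. It contains every difference quotient $t^{-1}(A(v+th)-Av)$ with $t>0$ and $v,v+th\in C$. We claim that there is a linear $B:V\to E$ with $Bw=b$ and $Bh\in\Gamma(h)$ for all $h\in V$.

Translate the domain so that $0$ is interior to $\Pi$ in $V$. Let $\chi$ be a smooth probability density on $V$ with compact support in that interior. For $0<\varepsilon<1$, the mapping
$$A_\varepsilon(v)=\int A(v+\varepsilon\zeta)\chi(\zeta)\,d\zeta$$
is continuously differentiable near $(1-\varepsilon)\Pi$, and $A_\varepsilon'(v)h\in\Gamma(h)$. Hence the operators
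$$B_\varepsilon=\int_0^1A_\varepsilon'\big((1-\varepsilon)(y+tw)\big)\,dt$$
satisfy $B_\varepsilon h\in\Gamma(h)$, and $B_\varepsilon w\to b$ as $\varepsilon\to0$. Since $E$ is reflexive and $\dim V<\infty$, they have a pointwise weak cluster point $B$. This proves the claim.

Now put $t=L\|e\|/\|b\|\in(0,1]$, $z=w+e$ and $v=z-e/t$. Then
$$b=(1-t)Bz+tBv,\qquad\|z-v\|=\|b\|/L,\qquad\|Bv\|\le\|b\|+L\|e\|/t=2\|b\|.$$
By convexity of $\|\cdot\|^q$ and (2.2),
$$\begin{aligned}\langle b,jz\rangle&=(1-t)\langle Bz,jz\rangle+t\langle Bv,jv\rangle+t\langle Bv,jz-jv\rangle\\&\ge k\|b\|^q-4c_qt\|b\|(\|b\|/L)^{q-1}.\end{aligned}$$
Substituting the value of $t$ completes the proof. ∎

Given a nonexpansive retraction $Q_C:E\to C$, define $G_{\mu,m}:C\to C$ by
$$y_0=x,\qquad y_i=Q_C(x-\mu Ay_{i-1})\quad(1\le i\le m),\qquad G_{\mu,m}x=y_m.\tag{2.4}$$
Thus $G_{\mu,1}=Q_C(I-\mu A)$, $G_{\mu,2}$ is Korpelevich's step, and $G_{0,m}=I$. We regard (2.4) as a Picard iteration for the resolvent, following Nemirovski [12].

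**Lemma 2.6.** *Let $0<\rho=\mu L\le1/2$, $x\in C$, $p\in Fix(S)$ and $b=Ay_{m-1}$. Then*
$$\tfrac12\|Ax\|\le\|b\|\le3\|Ax\|,\qquad\tfrac\mu3\|Ax\|\le\|G_{\mu,m}x-x\|\le3\mu\|Ax\|,\tag{2.5}$$
$$\|G_{\mu,m}x-p\|^q\le\|x-\mu b-p\|^q\le\|x-p\|^q-q\mu\big(k-8c_qL^{1-q}\rho^r\big)\|b\|^q.\tag{2.6}$$

*Proof.* Let $y^*=R_\mu x$ and $a=\|Ay^*\|$. Since $y^*=Q_C(x-\mu Ay^*)$ and $\|x-y^*\|=\mu a$, induction gives
$$\|y_i-y^*\|\le\rho^i\mu a,\qquad\|Ay_i-Ay^*\|\le\rho^{i+1}a.\tag{2.7}$$
Hence $a/2\le\|Ax\|\le3a/2$, and both $\|b\|$ and $\|y_m-x\|/\mu$ lie between $(1-\rho^m)a$ and $(1+\rho^m)a$. Since $b=Ax$ when $m=1$, (2.5) follows.

Put $e=x-\mu b-y_{m-1}\in\operatorname{span}(C-C)$. We claim that
$$L\|e\|\le2\rho^m\|b\|\le\|b\|.\tag{2.8}$$
For $m=1$ this holds because $e=-\mu b$. For $m\ge2$, write $e=(y^*-y_{m-1})+\mu(Ay^*-b)$. Then (2.7) gives $L\|e\|\le\frac32\rho^ma$, while $a\le\frac43\|b\|$.

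Let $w=y_{m-1}-p$ and $z=w+e=x-\mu b-p$. Applying both halves of (2.1) at $w$, we have
$$\|z\|^q\le\|w\|^q+q\langle e,jw\rangle+c_q\|e\|^q,\qquad\|x-p\|^q\ge\|w\|^q+q\langle e+\mu b,jw\rangle.$$
Subtracting and using (1.1) and (2.8), we get
$$\|z\|^q\le\|x-p\|^q-q\mu\big(k-2c_qL^{1-q}\rho^{mq-1}\big)\|b\|^q.$$
On the other hand, (2.1) at $z$, Lemma 2.5 and (2.8) give
$$\|z\|^q\le\|x-p\|^q-q\mu\langle b,jz\rangle\le\|x-p\|^q-q\mu\big(k-8c_qL^{1-q}\rho^m\big)\|b\|^q.$$
The estimate with the larger exponent yields (2.6). ∎

The last lemma supplies the spaces used for optimality. Its proof adapts the classical device of renorming by a supremum along a semigroup. The difficulty is to keep the smoothness constant independent of $\nu$.

**Lemma 2.7.** *Let $m\ge2$. There are $c_0,\nu_0\in(0,1]$ and $c^*>0$, depending only on $m$ and $q$, with the following property. For every $\nu\in(0,\nu_0]$ and all signs $\omega_2,\dots,\omega_m\in\{-1,1\}$, there exist a uniformly convex norm on $\mathbb R^{m+1}$ satisfying (2.1) with $c_q=c^*$, a linear operator $A$ with $\|A\|\le1$, and a unit vector $x$, such that*
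$$\langle Av,jv\rangle\ge c_0\nu^r\|v\|^q\qquad(v\in\mathbb R^{m+1}),\tag{2.9}$$
$$\omega_l\langle A^lx,jx\rangle\ge\frac{c_0}{\nu}\langle Ax,jx\rangle\qquad(2\le l\le m).\tag{2.10}$$

*Proof.* Let $q'=q/(q-1)\ge2$, and let $|\cdot|_s$ denote the $\ell^s$ norm. The letters $c$ and $K$ denote positive constants that depend only on $m,q$ and may change from line to line. Put $\eta=\eta_0\nu^{r-m}$, where $\eta_0\in(0,1]$ will be chosen small, depending only on $m,q$. Since $(r-m)(q'-1)=\max\{0,m-(q'-1)\}$, we have
$$(\eta\tau)^{q'-1}\le\eta_0^{q'-1}(\nu^m+\tau^m)\qquad(0\le\tau\le1).\tag{2.11}$$

(Step 1.) *A semigroup and a functional.* Define $H_0(s)=\sum_{i=1}^{m-1}b_is^i$ by
$$\Big(-\frac d{dt}\Big)^{l-1}\big[e^{-\eta t}H_0(1-e^{-t})\big]_{t=0}=\varepsilon_0\omega_l\qquad(2\le l\le m).$$
This linear system is triangular, its diagonal entries are $\pm(l-1)!$, and its entries are bounded for $0\le\eta\le1$. We can therefore fix $\varepsilon_0=\varepsilon_0(m)>0$ so that $\sum|b_i|\le1/2$. Then
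$$H(s):=\nu^m+s^m+\nu^{m-1}H_0(s)\ge\tfrac12(\nu^m+s^m)\qquad(0\le s\le1),$$
and $1/2\le H(1)\le5/2$. Write $H(1-e^{-t})/H(1)=\sum_{i=0}^mh_ie^{-it}$, so that $h_0=1$ and $|h_i|\le K$.

With coordinates indexed by $0,\dots,m$, put
$$A_0=\operatorname{diag}(\eta,\eta+1,\dots,\eta+m),\quad U_t=e^{-tA_0},\quad x=(1,\dots,1),\quad f_i=\frac{\eta h_i}{\eta+i}.$$
Then $f_0=1$ and $|f_i|\le K\eta$ for $i\ge1$. The function $g(t)=\langle U_tx,f\rangle$ satisfies
$$-g'(t)=\eta e^{-\eta t}H(1-e^{-t})/H(1).\tag{2.12}$$
Hence $g$ decreases to $0$, and $|g(0)-1|\le K\eta\le1/2$ for small $\eta_0$. Integrating (2.12) gives
$$g(0)-g(t)\ge c\eta\tau(\nu^m+\tau^m),\qquad\tau=\min\{t,1\}.\tag{2.13}$$

(Step 2.) *The dual norm.* For $\varphi\in\mathbb R^{m+1}$ let
$$N_0(\varphi)=\Big|\Big(\sum_{i=0}^m|\varphi_i|,\ \varphi_1,\dots,\varphi_m\Big)\Big|_{q'},$$
$$N_1(\varphi)=\Big|\Big(\sum_{i=0}^m\varphi_i,\ \varphi_1-f_1\varphi_0,\dots,\varphi_m-f_m\varphi_0\Big)\Big|_{q'}.$$
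We have $N_1(f)=g(0)$ and
$$N_1(U_tf)^{q'}=g(t)^{q'}+e^{-q'\eta t}\sum_{i=1}^m|f_i|^{q'}(1-e^{-it})^{q'}\le g(t)^{q'}+K(\eta\tau)^{q'}.$$
Also $g(0)^{q'}-g(t)^{q'}\ge g(0)^{q'-1}(g(0)-g(t))$. For small $\eta_0$, (2.11) and (2.13) therefore give
$$N_1(U_tf)\le g(0)\qquad(t\ge0).$$
Since $|f_i|\le K\eta$ for $i\ge1$, there is $K_0=K_0(m,q)$ with $N_1\le e^{K_0\eta}N_0$ and $N_0(f)\le e^{K_0\eta}g(0)$. Define
$$N(\varphi)=\max\Big\{e^{-K_0\eta}N_0(\varphi),\ \sup_{t\ge0}N_1(U_t\varphi)\Big\}.$$
Because $N_0(U_t\varphi)\le e^{-\eta t}N_0(\varphi)$, this is a norm, and
$$N(U_t\varphi)\le N(\varphi),\qquad|\langle x,\varphi\rangle|\le N(\varphi),\qquad N(f)=g(0)=\langle x,f\rangle.\tag{2.14}$$

(Step 3.) *Smoothness.* For $t\ge2K_0$ we have $N_1(U_t\varphi)\le e^{-K_0\eta}N_0(\varphi)$. Thus only $t\le2K_0$ matters in the definition of $N$. Write $\sum|\varphi_i|$ as a maximum over signs, and note that the matrix defining $N_1$ is within $K\eta$ of a fixed invertible matrix. For small $\eta_0$ it follows that $N(\varphi)=\sup_V|V\varphi|_{q'}$, for a family of matrices $V$ such that $V$ and $V^{-1}$ have norm at most $K$ on $\ell^{q'}$. Clarkson's inequality, applied for each $V$, gives
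$$N\Big(\frac{\varphi+\psi}2\Big)^{q'}+cN(\varphi-\psi)^{q'}\le\frac{N(\varphi)^{q'}+N(\psi)^{q'}}2.$$
Let $\|\cdot\|$ be the norm dual to $N$. The function $\Phi=\|\cdot\|^q/q$ is the convex conjugate of $N^{q'}/q'$, so
$$\begin{aligned}\Phi(v+w)+\Phi(v-w)&=\sup_{\varphi,\psi}\Big[\langle v,\varphi+\psi\rangle+\langle w,\varphi-\psi\rangle-\frac{N(\varphi)^{q'}+N(\psi)^{q'}}{q'}\Big]\\&\le2\Phi(v)+K\|w\|^q.\end{aligned}$$
Hence $\Phi$ is differentiable. Since $\Phi(v-w)\ge\Phi(v)-\langle w,jv\rangle$, (2.1) holds with a constant depending only on $m,q$.

(Step 4.) *The operator.* By (2.14), $\|x\|=1$, $jx=f/g(0)$ and $\|U_t\|\le1$. Differentiating $\|U_tv\|^q$ at $t=0$ gives $\langle A_0v,jv\rangle\ge0$. Thus $A_1=A_0+\eta\nu^mI$ satisfies $\|A_1\|\le K$ and $\langle A_1v,jv\rangle\ge\eta_0\nu^r\|v\|^q$.

By (2.12) and the choice of $H_0$,
$$\langle A_0x,f\rangle=\frac{\eta\nu^m}{H(1)},\qquad\langle A_0^lx,f\rangle=\frac{\eta(\varepsilon_0\omega_l\nu^{m-1}+\eta^{l-1}\nu^m)}{H(1)}\quad(2\le l\le m).$$
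Since $\|A_1^l-A_0^l\|\le K\eta\nu^m$, for small $\nu_0$ we obtain
$$\langle A_1x,jx\rangle\le K\eta\nu^m,\qquad\omega_l\langle A_1^lx,jx\rangle\ge c\eta\nu^{m-1}.$$
Divide $A_1$ by a constant depending only on $m,q$ to get $A$ with $\|A\|\le1/2$. It satisfies (2.9) and (2.10) for a suitable $c_0$.

Finally, replace the norm by $(\|v\|^q+\varepsilon|v|_q^q)^{1/q}$. This norm is strictly convex, and so uniformly convex by compactness. Its duality mapping is $j$ plus $\varepsilon$ times that of $\ell^q$, so it satisfies (2.1) with the larger of the two constants. For small $\varepsilon$ we still have $\|A\|\le1$, and (2.9), (2.10) hold with $c_0/2$. It remains to normalize $x$, which does not affect (2.10). ∎

## 3. Main results

For $k>0$ and $m\ge1$ put
$$\Lambda_m=\frac1L\min\Big\{\frac12,\ \Big(\frac{kL^{q-1}}{8c_q}\Big)^{1/r}\Big\},\qquad r=\max\{m,mq-1\}.$$

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a $q$-uniformly smooth Banach space $E$, and let $Q_C:E\to C$ be a nonexpansive retraction. Let $T:C\to C$ be nonexpansive, and let $S:C\to C$ satisfy (1.1) and (1.2) with $k>0$ and $Fix(S)\ne\emptyset$. Put $\Lambda=\max\{\Lambda_0,\Lambda_1\}$ if $m=1$, and $\Lambda=\Lambda_m$ if $m\ge2$. Let*
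$$D=G_{\lambda,m}G_{\mu,m},\qquad0<\mu<\Lambda,\quad0\le\lambda<\Lambda.$$
*Then $Fix(D)=Fix(S)$.*

*Suppose further that $F=Fix(T)\cap Fix(D)\ne\emptyset$, that $0<\delta<1$, that (H1) and (H2) hold, and that $\limsup\beta_n<1$. Then the sequence (1.4) converges strongly to $\bar x=Q_Fu$, and $(\bar x,\bar x)$ solves (1.3).*

*Proof.* (Step 1.) *Estimates for $D$.* Let $p\in Fix(S)$. If $\mu<\Lambda_m$, Lemma 2.6 provides $\eta>0$ such that
$$\|G_{\mu,m}x-p\|^q\le\|x-p\|^q-\eta\|Ax\|^q,\qquad\|G_{\mu,m}x-x\|\le3\mu\|Ax\|.$$
If $m=1$ and $\mu<\Lambda_0$, these follow directly from (2.1), with $\eta=\mu(qk-c_q\mu^{q-1})$. The same reasoning applies to $\lambda$ when $\lambda>0$. Since $\|AG_{\mu,m}x\|\le(1+3\mu L)\|Ax\|$, there is $M$ with
$$\|Dx-p\|^q\le\|x-p\|^q-\eta\|Ax\|^q,\qquad\|Dx-x\|\le M\|Ax\|.\tag{3.1}$$
Hence $Fix(D)=Fix(S)$, and $\bar x=Q_Fu$ exists by Lemma 2.4. As $A\bar x=0$, the pair $(\bar x,\bar x)$ solves (1.3).

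For large $n$ put
$$t_n=\gamma_n\delta,\qquad\theta_n=\frac{\gamma_n(1-\delta)}{\beta_n+\gamma_n(1-\delta)},\qquad w_n=(1-\theta_n)x_n+\theta_nDx_n.\tag{3.2}$$
Then $0<\liminf t_n\le\limsup t_n<1$, $\liminf\theta_n>0$, and
$$x_{n+1}=\alpha_nu+t_nTx_n+(1-\alpha_n-t_n)w_n.$$
By (3.1), there is $\eta_1>0$ such that, for large $n$,
$$\|w_n-\bar x\|^q\le\|x_n-\bar x\|^q-\eta_1\|Ax_n\|^q,\qquad\|w_n-x_n\|\le M\|Ax_n\|.\tag{3.3}$$
From now on, $k>0$ and the form of $D$ enter only through (3.3) and Lemma 2.4.

(Step 2.) *The basic recursion.* For large $n$ we have $\|x_{n+1}-\bar x\|\le\alpha_n\|u-\bar x\|+(1-\alpha_n)\|x_n-\bar x\|$, so $\{x_n\}$ is bounded. Put
$$s_n=\|x_n-\bar x\|^q,\qquad d_n=\|Ax_n\|^q,\qquad\xi_n=q\langle u-\bar x,j(x_{n+1}-\bar x)\rangle.$$
By (2.1), convexity and (3.3), there is $\eta_2>0$ such that, for large $n$,
$$\begin{aligned}s_{n+1}&\le\|t_n(Tx_n-\bar x)+(1-\alpha_n-t_n)(w_n-\bar x)\|^q+\alpha_n\xi_n\\&\le(1-\alpha_n)s_n-\eta_2d_n+\alpha_n\xi_n.\end{aligned}\tag{3.4}$$

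(Step 3.) *For each $\varepsilon>0$ there are $N$ and $M'$ such that, for large $n$,*
$$\xi_n\le4\varepsilon+M'\sum_{i=0}^Nd_{n-i}.\tag{3.5}$$
Lemma 2.4 gives $\xi_n\le\varepsilon+M_1(\|x_{n+1}-Tx_{n+1}\|+\|Ax_{n+1}\|)$. For large $i$, (3.3) gives
$$x_{i+1}=(1-t_i)x_i+t_iTx_i+e_i,\qquad\|e_i\|\le M_2(\alpha_i+\|Ax_i\|).$$
Start the same recursion without the errors $e_i$ at $x_{n-N}$. Up to time $n+1$, the two sequences differ by at most $\sum_{i=n-N}^n\|e_i\|$. The intersection of $C$ with a closed ball about $\bar x$ containing all $x_i$ is $T$-invariant. Lemma 2.3 therefore gives, for large $n$,
$$\|x_l-Tx_l\|\le\frac{M_3}{\sqrt N}+2\sum_{i=n-N}^n\|e_i\|\qquad(l=n,\ n+1),$$
with $M_3$ independent of $N$. Also $\|Ax_{n+1}\|\le\|Ax_n\|+L(\|x_n-Tx_n\|+\|e_n\|)$.

Fix $N$ with $M_1M_3(1+L)/\sqrt N\le\varepsilon$. Since $\alpha_n\to0$, we obtain $\xi_n\le3\varepsilon+M_4\sum_{i=n-N}^n\|Ax_i\|$ for large $n$. Young's inequality gives (3.5).

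(Step 4.) *Convergence.* Define
$$V_n=s_n+\frac{\eta_2}{N+1}\sum_{i=1}^N(N+1-i)d_{n-i}.$$
When $n$ increases by one, the sum changes by $Nd_n-\sum_{i=1}^Nd_{n-i}$. Hence (3.4) and (3.5) give
$$V_{n+1}\le(1-\alpha_n)V_n+4\varepsilon\alpha_n+\Big[(M'+\eta_2)\alpha_n-\frac{\eta_2}{N+1}\Big]\sum_{i=0}^Nd_{n-i}.$$
The bracket is negative for large $n$. Therefore $\limsup s_n\le\limsup V_n\le4\varepsilon$. Since $\varepsilon$ is arbitrary, $x_n\to\bar x$. ∎

**Remark 3.1.** The case $m=1$ contains [10, Theorem 3.1]. It needs neither uniform convexity nor $\liminf\beta_n>0$. That averaging with the identity can be omitted was known for strongly nonexpansive mappings [14]. The main new feature is the range of steps, which is larger than the old one when $kL^{q-1}$ is small and $(m,q)\ne(1,2)$.

**Remark 3.2.** Longer steps give a better residual bound. If $\mu\le\Lambda_m/2$, then (3.1) holds with $\eta=qk\mu/8$. Convexity and summation give
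$$\sum_{n=1}^N\gamma_n\|x_n-Sx_n\|^q\le\frac{8\|u-\bar x\|^q}{q(1-\delta)k\mu}\Big(1+\sum_{n=1}^N\alpha_n\Big).$$

We turn to optimality. An *explicit $m$-stage rule* computes $Dx$ from $x$ using affine combinations with fixed real coefficients, the retraction $Q_C$, and at most $m$ evaluations of $S$. The coefficients may depend only on $m,q,c_q,k,L$. If $C=E$ and $S$ is linear, every such rule has the form
$$D=I-P(A),\qquad P(z)=a_1z+\dots+a_mz^m.$$
We call $a_1$ its *step length*. Theorem 3.1 with $\lambda=0$ concerns the $m$-stage rule $G_{\mu,m}$, whose step length is $\mu$.

**Theorem 3.2.** *Let $1<q\le2$ and $m\ge1$. There are positive constants $c^*,\kappa^*,M^*$, depending only on $m$ and $q$, with the following property. Suppose that $0<kL^{q-1}\le\kappa^*$ and that an explicit $m$-stage rule has step length*
$$a_1>\frac{M^*}{L}\,(kL^{q-1})^{1/r}.$$
*Then (1.4) is unbounded for some choice of*

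1. *a uniformly convex space $E=C$ of dimension at most $m+1$ satisfying (2.1) with $c_q=c^*$;*
2. *a linear $S$ satisfying (1.1) and (1.2) with $Fix(S)=\{0\}$, and a linear nonexpansive $T$;*
3. *$u\in E$, $\delta\in(0,1)$ and weights satisfying (H1)–(H3).*

*Proof.* Replacing $A$, $k$ and $P(z)$ by $A/L$, $kL^{q-1}$ and $P(Lz)$, we may assume $L=1$. Take $c_0,\nu_0,c^*$ from Lemma 2.7, with $c_0=\nu_0=c^*=1$ if $m=1$. Enlarge $c^*$ so that (2.1) also holds in the Euclidean plane. Put
$$\nu=(k/c_0)^{1/r},\qquad\sigma=\frac{|a_2|+\dots+|a_m|}{a_1},\qquad M^*=8\big(1+c_0^{-1-1/r}\big).$$
Choose $\kappa^*<1$ so small that $\nu\le\min\{\nu_0,c_0/2\}$.

(Case 1.) *$\sigma>\nu/c_0$.* Then $m\ge2$. Apply Lemma 2.7 with signs such that $a_l=-\omega_l|a_l|$. By (2.9),
$$\langle Av,jv\rangle\ge k\|v\|^q\ge k\|Av\|^q,$$
so $S=I-A$ has the required properties. By (2.10),
$$\langle P(A)x,jx\rangle\le a_1(1-c_0\sigma/\nu)\langle Ax,jx\rangle<0.$$
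Hence $\|x+sP(A)x\|<1$ for some $s>0$. Choose $\varepsilon>0$ so that $y=(1+\varepsilon)x+sP(A)x$ has norm at most $1$. The mapping $Tv=\langle v,jx\rangle y$ is linear and nonexpansive. With $\delta=1/(1+s)$,
$$\delta Tx+(1-\delta)Dx=(1+\delta\varepsilon)x.$$
Take $u=x$ and any weights satisfying (H1)–(H3). Then $x_n=\tau_nx$, where $\tau_1=1$ and
$$\tau_{n+1}=\alpha_n+(1-\alpha_n+\gamma_n\delta\varepsilon)\tau_n.$$
Since $\alpha_n\to0$ and $\liminf\gamma_n>0$, we get $\tau_n\to\infty$.

(Case 2.) *$\sigma\le\nu/c_0$.* Let $E=\mathbb C$ be the Euclidean plane. Let $A$ be multiplication by $\zeta$, where $|\zeta|=1$ and $\operatorname{Re}\zeta=k$. Then (1.1) and (1.2) hold with equality. Since $\sigma\le1/2$, we have $|P(\zeta)|\ge a_1/2$. Also $\operatorname{Re}P(\zeta)\le a_1(k+\sigma)$, and $a_1>8(k+\sigma)$ by the choice of $M^*$. Therefore
$$|1-P(\zeta)|^2\ge1-2a_1(k+\sigma)+a_1^2/4>1.$$
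Take $T=I$, $u=1$, $\beta_n=\delta=\varepsilon$, $\alpha_n=\varepsilon/n$ and $\gamma_n=1-\alpha_n-\beta_n$. Then $x_{n+1}=\alpha_n+\pi_nx_n$, where $\pi_n\to1-P(\zeta)$ uniformly in $n$ as $\varepsilon\to0$. For small $\varepsilon$ we have $|\pi_n|\ge1+2\varepsilon$ for all $n$. Induction gives $|x_{n+1}|\ge(1+\varepsilon)^n$. ∎

**Remark 3.3.** For Jeong's unchanged algorithm, the order $k$ in Theorem 3.1 is also exact. Let $L=1$, $k\le1/2$ and $\max\{\lambda,\mu\}\ge3k$. Since $|1-t\zeta|^2=1-k^2+(t-k)^2$, we have
$$|(1-\lambda\zeta)(1-\mu\zeta)|^2\ge(1-k^2)(1+3k^2)>1.$$
The last part of Case 2 then produces an unbounded sequence.

## 4. Applications

Lemma 2.6 also applies when $k=0$. The explicit schemes of Bruck [3] and of Chidume and Zegeye [6] for this case restrict how the parameters vary with $n$. The next theorem uses a narrower class of spaces and sets than [6], but has no such restriction. Recall that $E$ has *modulus of convexity of power type $s$* if there is $c>0$ such that $\|(x+y)/2\|\le1-c\|x-y\|^s$ whenever $\|x\|,\|y\|\le1$.

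**Theorem 4.1.** *Let $E,C,Q_C,T$ be as in Theorem 3.1, and suppose that $E$ has modulus of convexity of power type $s$. Let $S:C\to C$ be a pseudo-contraction satisfying (1.2), with $F=Fix(T)\cap Fix(S)\ne\emptyset$. Fix $m$ with $r+1>s$. Assume (H1)–(H3), $0<\delta<1$, and*
$$0<\mu_n\le\frac1{2L},\qquad\mu_n^{r+1}=o(\alpha_n),\qquad\alpha_n=o(\mu_n^s).$$
*Then (1.4), with $Dx_n$ replaced by $G_{\mu_n,m}x_n$, converges strongly to $\bar x=Q_Fu$.*

*Proof.* Put $\sigma_n=\|x_n-\bar x\|$ and $v_n=G_{\mu_n,m}x_n$. By Lemma 2.6 and $\|Ax_n\|\le L\sigma_n$, the points $x_n$, $Tx_n$ and $v_n$ lie within $(1+\varepsilon_n)\sigma_n$ of $\bar x$, where $0\le\varepsilon_n=O(\mu_n^{r+1})=o(\alpha_n)$. Thus $\sigma_{n+1}\le\alpha_n\|u-\bar x\|+(1-\alpha_n/2)\sigma_n$ for large $n$, and $\{x_n\}$ is bounded. Note also that $\mu_n\to0$ and
$$\|x_{n+1}-x_n\|\le\alpha_n\|u-x_n\|+\|x_n-Tx_n\|+3\mu_n\|Ax_n\|.$$

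Fix $\varepsilon>0$. By Lemma 2.4 and (2.2), there is $t>0$ such that $q\langle u-\bar x,j(x_{n+1}-\bar x)\rangle\le\varepsilon$ for all large $n$ with $\max\{\|x_n-Tx_n\|,\|Ax_n\|\}\le t$. For these $n$, the argument for (3.4) gives
$$\sigma_{n+1}^q\le(1-\alpha_n)\sigma_n^q+2\varepsilon\alpha_n.\tag{4.1}$$

For the other large $n$ we have $\sigma_n\ge t/\max\{2,L\}$. By (2.5), one of $Tx_n$ and $v_n$ is at distance at least $t\mu_n/3$ from $x_n$. Its midpoint with $x_n$ therefore lies within $(1+\varepsilon_n)\sigma_n-c_1\mu_n^s$ of $\bar x$, where $c_1>0$ is independent of $n$. The weights of $x_n,Tx_n,v_n$ in $x_{n+1}$ are eventually bounded away from zero. Hence, for some $c_2>0$ and all large $n$ of this kind,
$$\sigma_{n+1}\le\alpha_n\|u-\bar x\|+(1+\varepsilon_n)\sigma_n-c_2\mu_n^s\le(1-\alpha_n)\sigma_n.$$
So (4.1) holds for all large $n$, and $\limsup\sigma_n^q\le2\varepsilon$. ∎

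**Remark 4.1.** Every positive sequence $\{\alpha_n\}$ satisfying (H2) admits such steps: take $\mu_n=\alpha_n^\theta/(2L)$ with $1/(r+1)<\theta<1/s$. In $L^p$ we have $q=\min\{p,2\}$ and $s=\max\{p,2\}$. Thus two stages suffice for $1<p<4$, and any $m>p/2$ suffices for $4\le p<\infty$.

In a Hilbert space, strictness can be removed from Jeong's unchanged algorithm with constant steps, provided the weight of $D$ is small. The computation is of the type used in [11].

**Theorem 4.2.** *Let $C$ be a nonempty closed convex subset of a Hilbert space, with metric projection $P_C$. Let $T:C\to C$ be nonexpansive and $S:C\to C$ a pseudo-contraction satisfying (1.2), with $F=Fix(T)\cap Fix(S)\ne\emptyset$. Let $D=P_C(I-\lambda A)P_C(I-\mu A)$, where $0<\lambda,\mu\le1$ and $\mu L<1$. Assume (H1), (H2), $0<\delta<1$, $\limsup\beta_n<1$ and, with $\theta_n$ as in (3.2),*
$$\limsup\theta_n<\frac{2\lambda\mu(1-\mu L)}{(\lambda+\mu+\lambda\mu L)^2}.$$
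*Then (1.4) converges strongly to $\bar x=P_Fu$, and $(\bar x,\bar x)$ solves (1.3).*

*Proof.* We take $q=2$, so that $Q_F=P_F$. Put $a=Ax_n$, $y=x_n-\mu a$ and $b=Ay$. Since $\lambda,\mu\le1$, both $y$ and $y-\lambda b$ lie in $C$, and $Dx_n=x_n-\mu a-\lambda b$. Monotonicity of $A$ and $\|a-b\|\le\mu L\|a\|$ give
$$\langle\mu a+\lambda b,x_n-\bar x\rangle\ge\lambda\mu\langle b,a\rangle\ge\lambda\mu(1-\mu L)\|a\|^2,$$
and $\|\mu a+\lambda b\|\le(\lambda+\mu+\lambda\mu L)\|a\|$. With $w_n$ as in (3.2), it follows that
$$\|w_n-\bar x\|^2\le\|x_n-\bar x\|^2-\theta_n\big[2\lambda\mu(1-\mu L)-\theta_n(\lambda+\mu+\lambda\mu L)^2\big]\|a\|^2.$$
Thus (3.3) holds. Lemma 2.4 applies by strict convexity, so Steps 2–4 of the proof of Theorem 3.1 give $x_n\to\bar x$. The last assertion follows from $A\bar x=0$. ∎
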